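# Sharp limits on computing robust basestock levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well a constant robust basestock level can be approximated when optimization over the demand uncertainty set is delegated to an oracle. With time-varying costs and data written in binary, the threshold ratio is 2 for general compact sets and 3/2 for polytopes. Any smaller constant is $\Sigma_2^p$-hard, and deterministic algorithms need superpolynomially many oracle calls to attain it. We also show that the exact problem is $\Sigma_2^p$-complete under bursty demand, and that under risk budgets Benders' decomposition can need exponentially many iterations on five periods.

## 1 Introduction

In this paper we ask how far one can improve the procedures of Bienstock and Özbay [BO05] for choosing a basestock level against adversarial demand. In their experiments a few demand patterns suffice to prove optimality, and finding those patterns is the expensive step. Since the decision is a single number, one might expect that a good solver for the adversary is all that is needed. We show that this is true only up to a constant factor, and we determine the factor.

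The data are an initial inventory $x_1$ and, for $t=1,\ldots,T$, nonnegative unit costs $c_t,h_t,b_t$ for ordering, holding and backlogging. Write $y^+=\max\{y,0\}$. Under a basestock $\sigma\ge 0$ and a demand vector $d\geq 0$, period $t$ has three steps:

(a) the quantity $u_t=(\sigma-x_t)^+$ is ordered, at cost $c_tu_t$;

(b) demand is subtracted, leaving $x_{t+1}=x_t+u_t-d_t$;

(c) the amount $h_tx_{t+1}^++b_t(-x_{t+1})^+$ is charged.

Let $cost(\sigma,d)$ be the total. Given a nonempty compact set $\mathcal D\subseteq\mathbb R^T_+$, the *basestock problem* is

$$V^*=\min_{\sigma\ge0}V(\sigma),\qquad\text{where}\quad V(\sigma)=\max_{d\in\mathcal D}\,cost(\sigma,d). \tag{1}$$

The inner maximization is the *adversarial problem*. Besides general sets and polytopes, we consider the two models used in [BO05]. In both, $0\le\delta_t\le\mu_t$ are given.

1. In the *risk budgets* model of Bertsimas and Thiele [BT06], $d_t=\mu_t+\delta_tz_t$, where $|z_t|\le1$ and $\sum_{j\le t}|z_j|\le\Gamma_t$ for all $t$.
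2. In the *bursty demand* model, a period is either normal, with $|d_t-\mu_t|\le\delta_t$, or exceptional, with $d_t=P_t$. No $W$ consecutive periods contain two exceptional ones. Adding one upper bound on $\sum_td_t$ gives what we call the *capped* bursty model.

### 1.1 Prior work

The algorithm of [BO05] is a form of Benders' decomposition. It keeps a finite list $\tilde D\subseteq\mathcal D$ and solves the *decision maker's problem*

$$L(\tilde D)=\min_{\sigma\ge0}\,\max_{d\in\tilde D}\,cost(\sigma,d), \tag{2}$$

which bounds $V^*$ from below. It then solves the adversarial problem at the minimizer, which gives an upper bound and a new member of $\tilde D$. No bound on the number of iterations is proved there.

For the bursty model, [BO05, Theorem 4.16] states that the adversarial problem is NP-hard and has a fully polynomial approximation scheme. For polytopes, [BO05, Theorem 6.1] encodes the clique number of a graph as $V^*$, and the authors propose handling the adversary by mixed-integer programming. Neither hardness result says what can be done once such a solver is available. For related work on the complexity of budgeted lot-sizing with static plans, see [ASNP16, GKZ20].

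Many robust and bilevel problems are complete for $\Sigma_2^p$, the second level of the polynomial hierarchy [GW23, PKGH26]. Inapproximability at that level is studied in [U99], among others. Hardness with one leader variable is known for general bilevel linear and integer programs [SC25, SC26]. The closest argument to ours is that of Caprara, Carvalho, Lodi and Woeginger [CCLW14] for bilevel knapsack problems. We follow them in reducing from a subset-sum problem of Eggermont and Woeginger [EW13], with the leader naming a missing sum. To our knowledge, neither $\Sigma_2^p$-hardness nor an oracle approximation threshold was known for (1).

Two further ideas are borrowed. Obtaining a factor 2 by playing increasing costs against decreasing ones is familiar from cost balancing [LPRS07]. The integrality test of Section 4.2 adapts the small-bias construction of Naor and Naor [NN93], using the isolation argument of Valiant and Vazirani [VV86].

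### 1.2 Results in this paper

**Notation 1.1** *Let $M\ge1$ be a given number with $|x_1|+\sum_td_t\le M$ on $\mathcal D$, and let $\gamma\in(0,1]$ be a tolerance. We write*

$$\Lambda=1+\sum_t(c_t+h_t+b_t),\qquad \theta=\frac{\gamma}{3\Lambda},\qquad \Phi=\log_2\frac{2\Lambda M}{\gamma}.$$

A *$\rho$-approximation* takes $\gamma$ as an input and returns $\sigma\ge0$ with $V(\sigma)\le\rho V^*+\gamma$. We prove lower bounds of two kinds.

The first kind is unconditional. A *query* specifies a closed set $\mathcal Y\subseteq[0,M]\times\mathbb R^T$ and a continuous function on it. The answer is an arbitrary maximizer over $\{(\sigma,d)\in\mathcal Y:d\in\mathcal D\}$, or the statement that this set is empty. An adversarial problem is one such query. A *query algorithm* is a deterministic algorithm that knows $x_1$, the costs and $M$, and learns about $\mathcal D$ only through queries. It is *efficient* if the number of queries is polynomial in $T$ and $\Phi$.

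The second kind applies when $\mathcal D$ is given explicitly. We call ratio $\rho$ *$\Sigma_2^p$-hard* if, for some constants with $\rho v_0<v_1$, it is $\Sigma_2^p$-hard to distinguish $V^*\le v_0$ from $V^*\ge v_1$. In our models, testing $V(\sigma)\ge v_1$ is in NP. Hence a polynomial-time $\rho$-approximation, even one with free calls to a mixed-integer solver, would collapse the polynomial hierarchy to $\mathrm P^{\mathrm{NP}}$.

Fix $0<\epsilon\le1/2$. We prove the following.

(i) **General sets.** A 2-approximation needs only $O(\Phi)$ adversarial problems. No efficient query algorithm attains $2-\epsilon$, and this ratio is $\Sigma_2^p$-hard in the capped bursty model.

(ii) **Polytopes.** For every compact convex $\mathcal D$, a $(3/2+\epsilon)$-approximation needs only $O(T^2\Phi^2/\epsilon)$ adversarial problems and $O(T^2)$ linear optimizations. For polytopes, no efficient query algorithm attains $3/2-\epsilon$, and this ratio is $\Sigma_2^p$-hard.

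(iii) **Bursty demand.** Deciding whether $V^*\le v$ is $\Sigma_2^p$-complete. A $(1+\epsilon)$-approximation needs only $O(T^2\Phi/\epsilon)$ adversarial problems.

(iv) **Benders' decomposition.** Some list of two demand vectors always gives $L(\tilde D)\ge V^*/2$. Under risk budgets with $T=5$, it can take exponentially many vectors, however they are chosen, to reach $V^*/(2-\epsilon)$.

Item (ii) is the main result. Our hard instances of (1) use exponentially large numbers and ordering costs that rise over time, and both features are needed. A grid search reaches additive error $\gamma$ with $O(\Lambda M/\gamma)$ adversarial problems, and nonincreasing ordering costs allow ratio $1+\epsilon$ for every $\mathcal D$ (Theorem 5.1).

Section 2 treats general sets and Benders' decomposition, Section 3 bursty demand, and Section 4 polytopes. Section 5 contains extensions, including safety stocks. In all constructions, costs that are not mentioned are zero.

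## 2 The basestock problem under a general uncertainty set

For $1\le t\le T+1$ let $R_t=x_1-\sum_{j<t}d_j$, and put $R_0=+\infty$. The next lemma restates [BO05, Remark 4.4].

**Lemma 2.1** *For $1\le t\le T$,*

$$x_{t+1}=\max\{\sigma-d_t,\,R_{t+1}\},\qquad u_t=(\sigma-R_t)^+-(\sigma-R_{t-1})^+ .$$

*In particular, $u_t=\min\{d_{t-1},(\sigma-R_t)^+\}$ for $t\ge2$.*

Proof. Since demands are nonnegative, induction gives $x_t+u_t=\max\{\sigma,x_t\}=\max\{\sigma,R_t\}$. The formulas follow. ■

Write $cost=O+H+B$ for the total ordering, holding and backlogging costs. For fixed $d$, the lemma shows that $O$ and $H$ are nondecreasing in $\sigma$. Each period's backlogging cost is nonincreasing, and vanishes for $\sigma\ge M$. Also, $V$ is $\Lambda$-Lipschitz. Thus $V$ attains its minimum in $[0,M]$.

### 2.1 The algorithm

The following template needs a rule for discarding half of an interval.

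**Algorithm 2.2** *BISECTION*

Initialize: a closed interval $J\subseteq[0,M]$ of positive length.

1. **Adversarial problem.** Let $\sigma$ be the midpoint of $J$, and find $d\in\mathcal D$ with $cost(\sigma,d)=V(\sigma)$.
2. **Discard.** Apply the rule to $(\sigma,d)$, and replace $J$ by the closed half that is kept.
3. **Stopping test.** If $J$ is longer than $\theta$, go to Step 1. Otherwise output the best midpoint examined.

**Lemma 2.3** *Let $\rho\ge1$. Suppose that in each iteration $V(\sigma)\le\rho V(\sigma')+\gamma$ for every $\sigma'$ in the discarded half. Then, after $O(\Phi)$ iterations, the output has value at most $\rho\min_JV+\gamma$, where $J$ is the initial interval.*

Proof. A minimizer over $J$ is either discarded or lies within $\theta$ of the last midpoint. In the first case use the hypothesis, and in the second use $\Lambda\theta\le\gamma$. ■

**Theorem 2.4** *For every $\mathcal D$: (a) a 2-approximation can be obtained from $O(\Phi)$ adversarial problems, and (b) there are $d^1,d^2\in\mathcal D$ with $L(\{d^1,d^2\})\ge V^*/2$.*

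Proof. (a) Start from $[0,M]$. Discard the right half if $O+H\ge B$ at $(\sigma,d)$, and the left half otherwise. By monotonicity, $cost(\sigma',d)\ge V(\sigma)/2$ on the discarded half.

(b) The function $f(\sigma)=\max_d(O+H)(\sigma,d)$ is continuous, and $f(M)\ge V^*$. Let $\sigma_0\geq 0$ be the smallest level with $f(\sigma_0)\ge V^*/2$, and let $d^1$ attain $f(\sigma_0)$. Then $cost(\sigma,d^1)\ge V^*/2$ for all $\sigma\ge\sigma_0$. If $\sigma_0=0$ we are done. Otherwise $f(\sigma_0)=V^*/2$, so a vector $d^2$ attaining $V(\sigma_0)$ has $B(\sigma_0,d^2)\ge V^*/2$. Hence $cost(\sigma,d^2)\ge V^*/2$ for all $\sigma\le\sigma_0$. ■

### 2.2 A four-period detector

Our lower bounds use four periods in which the adversary can nearly double the cost, but only if the remaining initial stock is close to $\sigma$. Let $0<\eta\le1/4$ and $0<\alpha\le\beta$. The *detector* is given by the following table, where only $e$ is variable.

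| period | $t_0$ | $t_0+1$ | $t_0+2$ | $t_0+3$ |
|---|---|---|---|---|
| demand | $\eta$ | $e$ | $\alpha$ | $\beta$ |
| costs | | $c=1/\eta,\ b=1$ | $b=1/\eta$ | $h=2$ |

Put $q=R_{t_0}$. A demand vector is *admissible* if

$$q\le\alpha+\beta\qquad\text{and}\qquad 0\le e\le q+1-\eta, \tag{3}$$

and *tight* if moreover $e=q+1-\eta$. Admissibility implies $R_{t_0+4}<0$. Let $\bar\sigma$ denote the point of $[\alpha,\beta]$ nearest to $\sigma$.

**Lemma 2.5** *(a) For an admissible vector and $\sigma\in[\alpha,\beta]$, the detector costs at most 2. It costs at most 1 unless $0<\sigma-q+\eta<1$, and so it costs at most 1 when $|\sigma-q|\ge1$.*

*(b) For any $\sigma\ge0$ and a tight vector with $q=\bar\sigma$, the detector costs at least $2-\eta+(\sigma-\beta)^+$.*

Proof. Put $y=\sigma-q+\eta$. By Lemma 2.1, an admissible vector costs at most

$$\min\{1,y^+/\eta\}+\min\{1,(1-y)^+\}+(\alpha-\sigma)^+/\eta+2(\sigma-\beta)^+ . \tag{4}$$

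Equality holds for a tight vector, since then $R_{t_0+2}=-1$. Part (a) is immediate from (4).

In part (b), the first and third terms of (4) add up to at least 1. Indeed, $y\ge\eta$ if $\sigma\ge\alpha$, and $y=\eta-(\alpha-\sigma)$ otherwise. Since $y\le\eta+(\sigma-\beta)^+$, the second term is at least $1-\eta-(\sigma-\beta)^+$. Adding the fourth term gives the claim. ■

### 2.3 The decision maker's problem under the risk budgets model

**Theorem 2.6** *For every integer $N\ge1$ and $0<\eta\le 1/4$ there is a risk budgets instance with $T=5$ and all $\Gamma_t=1$ such that $V^*\ge2-\eta$, while $L(\tilde D)\le1$ for every list of at most $N$ vectors. For fixed rational $\eta$, the instance has size $O(\log N)$.*

Proof. Let $x_1=3N$, and place the detector in periods 2 to 5 with $\alpha=N$ and $\beta=2N$. The uncertain demands are

$$d_1=N+Nz_1,\qquad e=d_3=N+1-\eta+Nz_3,\qquad |z_1|+|z_3|\le1 .$$

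Here $q=2N-Nz_1\le\alpha+\beta$, and the upper bound on $e$ in (3) reads $z_1+z_3\le1$. So every vector is admissible. Taking $z_1\in[0,1]$ and $z_3=1-z_1$ gives a tight vector for each $q\in[N,2N]$. By Lemma 2.5(b), $V^*\ge2-\eta$.

By Lemma 2.5(a), each vector costs more than 1 for at most one of the $N+1$ integer levels in $[N,2N]$. Given $N$ vectors, some such level therefore costs at most 1 for all of them. ■

On this instance the bounds kept by Benders' decomposition stay a factor $2-\eta$ apart for at least $N$ iterations, whichever vectors it adds. To pass to arbitrary query algorithms we use a standard adversary argument.

**Lemma 2.7** *Suppose $\mathcal D$ has optimal value at least $v_1$, and nonempty compact subsets $\mathcal D_1,\ldots,\mathcal D_K$ each have optimal value at most $v_0$. Suppose every vector of $\mathcal D$ is missing from at most one $\mathcal D_j$. If $\rho v_0+\gamma<v_1$, then a query algorithm that is a $\rho$-approximation on all the $\mathcal D_j$ needs at least $K-1$ queries in the worst case.*

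Proof. Answer the queries according to $\mathcal D$. The answers are also valid for any $\mathcal D_j$ that contains the returned vectors, so the first $K-1$ answers are valid for some $\mathcal D_j$. Suppose the algorithm outputs $\sigma$ after at most $K-2$ queries. Some $\mathcal D_j$ contains the returned vectors together with a worst vector of $\mathcal D$ for $\sigma$. On that set the output has value at least $v_1>\rho v_0+\gamma$, a contradiction. ■

**Corollary 2.8** *No efficient query algorithm is a $(2-\epsilon)$-approximation for all compact sets, even when $T=5$.*

Proof. Take $\eta=\gamma=\epsilon/3$ in Theorem 2.6. For $j=N,\ldots,2N$, form $\mathcal D_j$ by deleting the vectors with $0<j-q+\eta<1$. Level $j$ costs at most 1 on $\mathcal D_j$. By Lemma 2.7, $N$ queries are needed, whereas $\Phi=O(\log N)$. ■

## 3 The basestock problem under the bursty demand model

Let $a_1,\ldots,a_n$ be positive integers and let $0\le s_-\le s_+$ be integers. A *hole* is an integer in $[s_-,s_+]$ that is not of the form $a\cdot z$ with $z\in\{0,1\}^n$. All our $\Sigma_2^p$-hardness proofs rest on the following result.

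**Theorem 3.1** ([EW13]; see also [CCLW14]) *With the numbers written in binary, it is $\Sigma_2^p$-complete to decide whether there is a hole.*

Put $S=\sum_ia_i$. Since $S$ is the largest subset sum, we may assume $s_+<S$. Given $X\ge8S+2$, let

$$\alpha=X-4s_+,\qquad\beta=X-4s_- .$$

Our instances begin with a *prefix* of $n+1$ periods, in which $d_i=4a_iz_i$ for $i\le n$ and $d_{n+1}\in[0,4]$. Define

$$q=X+2-4\,a\cdot z-d_{n+1}. \tag{5}$$

The following facts are read off from (5).

**Remark 3.2** *(a) For $z\in[0,1]^n$ we have $0\le q\le X+2\le\alpha+\beta$.*

*(b) If there is no hole, then $q$ takes every value in $[\alpha,\beta]$ with $z\in\{0,1\}^n$.*

*(c) For $s_0\in[s_-,s_+]$, the level $\sigma_0=X-4s_0$ lies in $[\alpha,\beta]$, and $|\sigma_0-q|\ge4|a\cdot z-s_0|-2$.*

In this section $X=8S+2$ and $z\in\{0,1\}^n$. This fits the bursty model with $W=1$: for $i\le n$ take $\mu_i=\delta_i=0$ and $P_i=4a_i$. Every other period has its stated range as its normal range, with $P_t$ at the upper end. Any other fixed $W$ is handled by inserting $W-1$ cost-free periods of demand 1 after each of the first $n$ periods, and raising $x_1$ and any cap accordingly.

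### 3.1 The exact problem

**Theorem 3.3** *In the bursty demand model, deciding whether $V^*\le v$ is $\Sigma_2^p$-complete.*

Proof. We first prove hardness. Put $Y=X+2$ and $x_1=2Y$. Set $h_{n+1}=1$, and follow the prefix with five periods:

| period | $n+2$ | $n+3$ | $n+4$ | $n+5$ | $n+6$ |
|---|---|---|---|---|---|
| demand | $Y$ | $1$ | $Y$ | $\beta$ | $\alpha$ |
| costs | | | $c=Y+2$ | $b=1$ | $b=Y+2$ |

Then $R_{n+2}=q+Y$, $R_{n+4}=q-1$ and $R_{n+5}<0$. By Lemma 2.1 the cost is

$$\max\{\sigma-d_{n+1},\,q+Y\}+(\beta-\sigma)^++(Y+2)\Big[\min\{1,(\sigma-q+1)^+\}+(\alpha-\sigma)^+\Big].$$

If there is no hole, the adversary takes $q=\bar\sigma$. The first two terms then add up to at least $Y+\beta$, and the bracket is at least 1. Thus $V^*\ge2Y+\beta+2$.

If $s_0$ is a hole, use the level $\sigma_0$. The first term equals $q+Y$, and $|\sigma_0-q|\ge2$. When $q\le\sigma_0-2$, the cost is $q+Y+\beta-\sigma_0+Y+2\le2Y+\beta$. When $q\ge\sigma_0+2$, the bracket vanishes and the cost is at most $q+Y+\beta\le2Y+\beta$. Thus $V^*\le2Y+\beta$.

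For membership, fix the set of exceptional periods and the weak signs of all $\sigma-x_t$ and $x_{t+1}$. This defines a *cell*: a polytope of pairs $(\sigma,d)$ with $\sigma\in[0,M]$, of polynomial description, on which the cost is affine. Testing $V(\sigma)>v$, or $V(\sigma)\ge v$, is in NP, because we can guess a cell and solve a linear program.

It remains to show that the smallest $\hat\sigma\in[0,M]$ with $V(\hat\sigma)\le v$, if there is one, has polynomial size. Suppose $\hat\sigma>0$. Some cell $C$ contains points of cost greater than $v$ whose levels approach $\hat\sigma$ from below. The points of $C$ with cost greater than $v$ form a convex set, and none has level $\hat\sigma$. Hence $\hat\sigma$ is the supremum of their levels. It is therefore the value of the linear program $\max\{\sigma:(\sigma,d)\in C,\ cost(\sigma,d)\ge v\}$. ■

### 3.2 The capped model

**Theorem 3.4** *In the capped bursty model, ratio $2-\epsilon$ is $\Sigma_2^p$-hard.*

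Proof. Let $x_1=X+2$, and follow the prefix with the detector, where $e\in[0,X+3]$. The quantity $q$ of (5) is then $R_{t_0}$. Impose the cap $\sum_td_t\le x_1+1+\alpha+\beta$, which is equivalent to $e\le q+1-\eta$. By Remark 3.2(a), all vectors are admissible and every prefix extends to a tight vector.

If there is no hole, Remark 3.2(b) and Lemma 2.5(b) give $V^*\ge2-\eta$. If $s_0$ is a hole, Remark 3.2(c) and Lemma 2.5(a) give $V(\sigma_0)\le1$. Take $\eta<\epsilon$. ■

### 3.3 The approximate algorithm

Without the cap, a cost term that changes quickly with $\sigma$ forces $V$ to be large nearby. We state this principle in a form that Section 4 will also use.

**Definition 3.5** *A* ramp *$(I,p,w)$ consists of a closed interval $I$, possibly unbounded, an endpoint $p\in[-M,M]$ of $I$, and a weight $w\ge0$, such that $V(\sigma)\ge w|\sigma-p|$ on $I\cap[0,M]$. A function $f$* obeys *the ramp if, whenever $0\le\sigma\le\sigma'\le M$, the difference $|f(\sigma)-f(\sigma')|$ is at most $w$ times the length of $[\sigma,\sigma']\cap I$.*

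**Lemma 3.6** *Given at most $3T$ ramps of total weight at most $2\Lambda$, we can cut $[0,M]$ into $O(T^2\Phi/\epsilon)$ closed intervals, called* blocks, *with the following property. If $f$ is a sum of functions, one obeying each ramp, and $\sigma,\sigma'$ lie in a common block, then*

$$|f(\sigma)-f(\sigma')|\le\epsilon V(\sigma')+2\gamma/3. \tag{6}$$

Proof. Put $\epsilon'=\epsilon/(3T)$. For each ramp, cut at the endpoints of $I$ and at the points $p\pm\theta(1+\epsilon')^j$ for $j=0,1,\ldots$. Only $O(T\Phi/\epsilon)$ of these points lie in $[0,M]$.

Consider a block containing $\sigma$ and $\sigma'$, and one ramp. If the block meets $I$ in at most one point, the corresponding function is constant on it. Otherwise the block lies in $I$ and has length at most $\theta+\epsilon'|\sigma'-p|$. The function then varies on it by at most $w\theta+\epsilon'V(\sigma')$. Summing over the ramps gives (6). ■

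**Theorem 3.7** *In the bursty demand model, a $(1+\epsilon)$-approximation can be obtained from $O(T^2\Phi/\epsilon)$ adversarial problems.*

Proof. Fix a period $t$ and a status for it, normal or exceptional. Among vectors with that status, let $p$ be the largest $d_t$ and $r$ the smallest $R_t$. We can compute $r$ by dynamic programming on the time since the last exceptional period. One vector attains both extremes, because once the status is fixed, $d_t$ does not constrain earlier demands.

The backlogging cost in period $t$ is $b_t(d_t-\max\{\sigma,R_t\})^+$. If $r\ge p$, it vanishes for this status. If $r<p$, the extreme vector shows that $([r,p],p,b_t)$ is a ramp, and the cost obeys it for every vector with this status. Assigning the zero function to the other status, we see that (6) applies to $B(\cdot,d)$ for every $d\in\mathcal D$.

Evaluate $V$ at all endpoints of blocks and return the best. Let $\sigma^*$ be optimal, let $\sigma$ be the left end of its block, and let $d$ attain $V(\sigma)$. Since $O+H$ is nondecreasing, (6) gives

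$$V(\sigma)\le cost(\sigma^*,d)+\epsilon V^*+\gamma\le(1+\epsilon)V^*+\gamma. \qquad ■$$

## 4 The basestock problem under polyhedral uncertainty

The constant 3/2 arises as follows. The cost splits into three parts, and when $\mathcal D$ is convex, any two of them can be preserved while moving $\sigma$ in a suitable direction. In the hard instances all three parts can be close to 1, but deciding whether the adversary can always collect all three is hard.

### 4.1 The algorithm

For a given $d$, at most one period $\tau$ satisfies $R_\tau>0>R_{\tau+1}$. We call it the *run-out period*. Let $Q(\sigma,d)$ be the backlogging cost in that period, with $Q=0$ if there is none. Periods with $R_{t+1}\ge0$ have no backlog, so Lemma 2.1 gives

$$cost=A+O+Q,\qquad A=\sum_th_t\max\{\sigma-d_t,R_{t+1},0\}+\sum_{t:\,R_t\le0}b_t(d_t-\sigma)^+ . \tag{7}$$

**Lemma 4.1** *For any $\mathcal D$, at most $2T$ linear optimizations yield at most $2T$ ramps, of total weight at most $\Lambda$, such that every $A(\cdot,d)$ is a sum of functions, one obeying each ramp.*

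Proof. For the holding term of period $t$, take $p=\min_{d\in\mathcal D}d_t$ and the triple $([p,\infty),p,h_t)$. For the backlogging term, take $p=\max\{d_t:d\in\mathcal D,\ R_t\le0\}$ and the triple $((-\infty,p],p,b_t)$, omitting it if no such $d$ exists.

In each case the vector attaining $p$ shows that the triple is a ramp. For any $d$, the term is Lipschitz with the stated weight and is constant outside the stated interval. Terms absent from (7) are taken to be zero. ■

Now let $\mathcal D$ be convex. For $1\le s\le T+1$, define

$$C_s=\{(\sigma,d)\in[0,M]\times\mathcal D:\ \sigma\le R_t\text{ for }1\le t<s,\ \ \sigma\ge R_t\text{ for }s\le t\le T\}.$$

These sets are convex and cover $[0,M]\times\mathcal D$. For $1\le\tau\le T$ put

$$g_\tau(\sigma,d)=O(\sigma,d)-b_\tau x_{\tau+1}.$$

We have $g_\tau\le cost$ everywhere, and $g_\tau$ is affine on each $C_s$ by Lemma 2.1. For each nonempty $C_s$ and each $\tau$, compute a maximizer $(\sigma_{s,\tau},d_{s,\tau})$ of $g_\tau$ over $C_s$.

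Apply Lemma 3.6 to the ramps of Lemma 4.1, and cut the blocks further at all the points $\sigma_{s,\tau}$. Run Algorithm 2.2 on every block with the rule below, and return the best output.

(R1) If $Q(\sigma,d)\le V(\sigma)/3$, discard the right half.

(R2) Otherwise, if $O(\sigma,d)\le V(\sigma)/3$, discard the left half.

(R3) Otherwise, let $\tau$ be the run-out period of $d$, and choose $s$ with $(\sigma,d)\in C_s$. Discard the half that lies between $\sigma$ and $\sigma_{s,\tau}$.

Rule (R3) is well defined. The period $\tau$ exists because $Q>0$. One half lies between $\sigma$ and $\sigma_{s,\tau}$ because $\sigma$ is interior to the block and $\sigma_{s,\tau}$ is not.

**Theorem 4.2** *If $\mathcal D$ is convex, a $(3/2+\epsilon)$-approximation can be obtained from $O(T^2\Phi^2/\epsilon)$ adversarial problems and $O(T^2)$ linear optimizations over $[0,M]\times\mathcal D$ with linear side constraints.*

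Proof. Let $\sigma'$ lie in the discarded half. Under (R1) we have $(A+O)(\sigma,d)\ge\frac23V(\sigma)$. Moving right does not decrease $O$, so (6) gives

$$V(\sigma')\ \ge\ \tfrac23V(\sigma)-\epsilon V(\sigma')-\tfrac23\gamma. \tag{8}$$

Under (R2) we have $(A+Q)(\sigma,d)\ge\frac23V(\sigma)$. Moving left does not decrease $Q$, so (8) holds again.

Under (R3) we have $g_\tau(\sigma,d)=(O+Q)(\sigma,d)>\frac23V(\sigma)$. The segment from $(\sigma,d)$ to $(\sigma_{s,\tau},d_{s,\tau})$ lies in $C_s$ and contains a point $(\sigma',d')$. On this segment $g_\tau$ is affine and is largest at the far end. Therefore

$$V(\sigma')\ge g_\tau(\sigma',d')\ge g_\tau(\sigma,d),$$

which also implies (8).

Rearranging (8) gives $V(\sigma)\le\frac32(1+\epsilon)V(\sigma')+\gamma$. Apply Lemma 2.3 to a block containing an optimal level, and rescale $\epsilon$. There are $O(T^2\Phi/\epsilon)$ blocks, each using $O(\Phi)$ adversarial problems. ■

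*Comment.* For a polytope given by inequalities, everything except the adversarial problems takes polynomial time. There is no conflict with Theorem 2.6, since (R3) uses a whole segment of demand vectors, which no finite list $\tilde D$ contains.

### 4.2 Handling fractional points

In a polytope, the vector $z$ of the prefix ranges over $[0,1]^n$. The adversary could then fill a hole by making a single coordinate slightly fractional. We need a reward that is almost entirely lost when this happens. Let $\|y\|$ denote the distance from $y\in\mathbb R$ to the nearest integer.

**Lemma 4.3** *Fix $0<\eta\le 1/4$. There is a constant $k$ such that, in time polynomial in $n$, we can construct a list $\Omega$ of nonnegative integer $k\times n$ matrices with the following properties.*

*(a) All row sums are at most an integer $\Theta=O(n\log 2n)$.*

*(b) Let $\zeta>0$ and $\kappa=\zeta(2n)^{-n}/4$. If $z\in\mathbb R^n$ has $\|z_i\|\ge\zeta$ for some $i$, then at most $\eta|\Omega|$ matrices $E\in\Omega$ satisfy $|Ez-v|_\infty<\kappa$ for some $v\in\mathbb Z^k$.*

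Proof. Choose a prime $r$ with $2n\le r\le4n$, and let $m=\lfloor\log_2r\rfloor$. Draw $y_1,y_2$ uniformly from $\{0,\ldots,r-1\}$ and bits $\xi_0,\ldots,\xi_m$ uniformly, all independently. Put

$$I_j=\{1\le i\le n:\ (y_1i+y_2)\bmod r<2^j\},\qquad \ell(z)=\sum_{j=0}^m\xi_j\sum_{i\in I_j}z_i .$$

There are at most $2r^3$ equally likely outcomes. The coefficients of $\ell$ add up to at most $\Theta=n(m+1)$. Choose $k$ with $(29/32)^k\le\eta$, and let $\Omega$ list all $k$-tuples of outcomes, each read as the rows of a matrix. It suffices to show that $\|\ell(z)\|\ge\kappa$ with probability at least $3/32$.

We first separate large fractional parts from small ones. Consider the $n$ disjoint intervals $[\nu/(2n),\nu)$, where $\nu=\zeta(2n)^{-j}$ and $0\le j<n$. At most $n-1$ of the numbers $\|z_i\|$ are below $\zeta$, so one of these intervals contains none of them. Fix its $\nu$. The set $\mathcal B=\{i:\|z_i\|\ge\nu\}$ is nonempty, and $\|z_i\|<\nu/(2n)$ for $i\notin\mathcal B$.

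Since $|\mathcal B|/r\le1/2$, some $j\in\{0,\ldots,m\}$ makes $\pi=|\mathcal B|2^j/r$ lie in $[1/4,1/2]$. The residues $(y_1i+y_2)\bmod r$ are uniform and pairwise independent. Therefore

$$\Pr\big(|I_j\cap\mathcal B|=1\big)\ \ge\ \sum_{i\in\mathcal B}\Big(\Pr(i\in I_j)-\sum_{i'\in\mathcal B\setminus\{i\}}\Pr(i,i'\in I_j)\Big)\ \ge\ \pi(1-\pi)\ \ge\ \frac3{16}.$$

On this event $\|\sum_{i\in I_j}z_i\|\ge\nu/2$. Flipping $\xi_j$ changes $\ell(z)$ by that sum. So, whatever the other bits are, at least one value of $\xi_j$ gives $\|\ell(z)\|\ge\nu/4\ge\kappa$. ■

We apply the lemma with $\zeta=\eta/S$. Call $z\in[0,1]^n$ *nearly integral* if $\|z_i\|<\zeta$ for all $i$. Its rounding $\hat z\in\{0,1\}^n$ then satisfies

$$|a\cdot z-a\cdot\hat z|<\eta,\qquad |z-\hat z|_1<\eta. \tag{9}$$

A *test* is a pair $\omega=(E,v)$ with $E\in\Omega$ and $v\in\{0,\ldots,\Theta\}^k$. Define

$$\varphi_\omega(z)=1-\frac{|Ez-v|_\infty}{\kappa},\qquad \Psi(z)=\frac1{|\Omega|}\sum_\omega\varphi_\omega(z)^+,\qquad Z=\frac\Theta\kappa .$$

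There are polynomially many tests, and $Z$ has polynomial encoding length. Each $\varphi_\omega$ is a minimum of $2k$ affine functions.

**Corollary 4.4** *Let $z\in[0,1]^n$.*

*(a) We have $-Z\le\varphi_\omega(z)\le1$ for all tests, and at most $|\Omega|$ tests have $\varphi_\omega(z)>0$. Hence $\Psi(z)\le1$.*

*(b) If $z\in\{0,1\}^n$, then $|\Omega|$ tests have $\varphi_\omega(z)=1$.*

*(c) If $z$ is not nearly integral, then $\Psi(z)\le\eta$.*

Proof. Both $Ez$ and $v$ lie in $[0,\Theta]^k$. Since $\kappa<1/2$, each $E$ has at most one $v$ with $\varphi_\omega(z)>0$. This gives (a). For (b) take $v=Ez$. Part (c) follows from Lemma 4.3(b). ■

### 4.3 The lower bound

**Theorem 4.5** *(a) For polytopes given by linear inequalities, ratio $3/2-\epsilon$ is $\Sigma_2^p$-hard. (b) No efficient query algorithm is a $(3/2-\epsilon)$-approximation for all polytopes.*

Proof. Fix a positive rational $\eta\le\epsilon/3$ and let $\gamma=\eta$. Then

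$$(3/2-\epsilon)(2+\eta)+\gamma<3-2\eta. \tag{10}$$

Put $G=4S/\eta$, $X=8S+2+GZ$ and $x_1=X+2$. The instance has three parts:

- the prefix, with $z\in[0,1]^n$;
- the detector, with $0\le e\le q+1-\eta$;
- one period for each test $\omega$, with backlogging cost $1/(G|\Omega|)$ and demand $d_\omega$ satisfying

$$0\le d_\omega\le\alpha+G\varphi_\omega(z). \tag{11}$$

Both $z_i=d_i/(4a_i)$ and $q$ are affine in the demands. So these constraints define a polytope $\mathcal D$ of polynomial size. The upper bound in (11) is nonnegative because $\alpha\ge GZ$. Every vector is admissible by Remark 3.2(a). In particular $R_t<0$ in the test periods, whose total cost is therefore

$$\frac1{G|\Omega|}\sum_\omega(d_\omega-\sigma)^+ . \tag{12}$$

Suppose there is no hole, and let $\sigma\ge0$. Choose a tight vector with $z\in\{0,1\}^n$ and $q=\bar\sigma$, and set every $d_\omega$ to its upper bound. By Corollary 4.4(b), (12) is at least

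$$1-\frac{\sigma-\alpha}{G}\ \ge\ 1-\eta-(\sigma-\beta)^+,$$

where we used $\beta-\alpha\le\eta G$ and $G\ge1$. Adding the bound of Lemma 2.5(b) gives $V^*\ge3-2\eta$.

Suppose instead that $s_0$ is a hole, and use the level $\sigma_0=X-4s_0$. Since $\sigma_0\ge\alpha$, (12) is at most $\Psi(z)$. There are two cases.

- If $z$ is not nearly integral, the tests cost at most $\eta$ and the detector at most 2.
- If $z$ is nearly integral, then $a\cdot\hat z\ne s_0$, so (9) gives $|a\cdot z-s_0|\ge3/4$. By Remark 3.2(c), $|\sigma_0-q|\ge1$. The detector and the tests then cost at most 1 each.

Thus $V^*\le2+\eta$. With (10), this proves (a).

For (b), take $a_i=2^{i-1}$, $s_-=0$ and $s_+=2^n-2$. There is no hole, so $\mathcal D$ has optimal value at least $3-2\eta$. For each integer $s_0\in[s_-,s_+]$, let $z^0$ be its binary expansion. Form $\mathcal D_{s_0}$ by adding the constraint $|z-z^0|_1\ge1/2$, which is linear on the cube. Each vector of $\mathcal D$ violates at most one of these constraints.

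By (9), a nearly integral $z$ in $\mathcal D_{s_0}$ has $\hat z\ne z^0$, and hence $a\cdot\hat z\ne s_0$. The two cases above show that $\mathcal D_{s_0}$ has optimal value at most $2+\eta$. By (10) and Lemma 2.7, at least $2^n-2$ queries are needed, while $T$ and $\Phi$ are polynomial in $n$. ■

## 5 Extensions

We give one restriction that removes the thresholds above, and one generalization for which no constant ratio survives.

### 5.1 Nonincreasing ordering costs

The following result covers stationary and discounted ordering costs.

**Theorem 5.1** *Suppose $c_1\ge\cdots\ge c_T$. For every $\mathcal D$, a $(1+\epsilon)$-approximation can be obtained from $O(T^2\Phi/\epsilon)$ queries.*

Proof. With $c_{T+1}=0$, Lemma 2.1 gives $O=\sum_t(c_t-c_{t+1})(\sigma-R_t)^+$, and every term is nonnegative. For $p=\min_{d\in\mathcal D}R_t$, the triple $([p,\infty),p,c_t-c_{t+1})$ is a ramp obeyed by term $t$. Adding these ramps to those of Lemma 4.1, we find that (6) holds for $A+O$. Since $Q$ is nonincreasing, the argument of Theorem 3.7 applies to the right end of a block containing an optimal level. ■

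### 5.2 Safety stocks

In the safety stock problem of [BO05, Section 6.2], period $t$ uses the level $\hat\mu_t+\lambda\hat\delta_t$, where $\hat\mu_t$ and $\hat\delta_t$ are arbitrary given constants. The margin $\lambda$ is chosen from a given interval so as to minimize the worst-case cost $F(\lambda)$.

**Theorem 5.2** *For polytopes given by linear inequalities, every constant ratio is $\Sigma_2^p$-hard for the safety stock problem.*

Proof. Let $x_1=0$ and $\lambda\in[s_-,s_+]$. The first $n$ periods have level 0 and demands $z_i\in[0,1]$. Put $y=a\cdot z$. For each test $\omega$, append the following three periods, where $-Z\le g_\omega\le\varphi_\omega(z)$.

| | first | second | third |
|---|---|---|---|
| level | $Z+2S$ | $Z+2\lambda$ | $\lambda$ |
| demand | $2S-2y$ | $Z+y+g_\omega$ | $Z+2S$ |

The third period has ordering cost $1/|\Omega|$. The constraints are linear in the demands, and all demands are nonnegative.

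Suppose such a triple starts with nonpositive inventory. The inventory is $Z+2y$ after its first period and $2\max\{\lambda,y\}-y-g_\omega$ after its second. So the third order is

$$(g_\omega-|\lambda-y|)^+ .$$

After this order the stock is at most $Z+2S$, so the next triple also starts with nonpositive inventory.

If there is no hole, the adversary picks $z\in\{0,1\}^n$ with $|\lambda-y|\le1/2$ and sets $g_\omega=\varphi_\omega(z)$. Then $F(\lambda)\ge1/2$ for every $\lambda$, by Corollary 4.4(b).

If $s_0$ is a hole, take $\lambda=s_0$. When $z$ is not nearly integral, the cost is at most $\Psi(z)\le\eta$. When it is, (9) gives $|\lambda-y|\ge1-\eta$. At most $|\Omega|$ third orders are then positive, and each is at most $\eta$. Thus $F(s_0)\le\eta$, where $\eta$ is an arbitrarily small constant. ■

Bienstock and Özbay expected the adversarial problem with time-dependent levels to be NP-hard under risk budgets. The last result confirms this, and shows that choosing the margin is hard for the second level as well.

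**Theorem 5.3** *Under risk budgets with all $\Gamma_t=1$, evaluating $F(\lambda)$ is NP-hard, and deciding whether $\min_\lambda F(\lambda)\le v$ is $\Sigma_2^p$-hard.*

Proof. Let $x_1=0$, $\eta=1/(4n+4)$ and $\lambda\in[S-s_+-\frac12,\ S-s_-]$. Put $(\ell_0,w_0)=(\lambda,S+2)$, and $(\ell_i,w_i)=(a_i,a_i)$ for $1\le i\le n$.

For each $i=0,\ldots,n$, take three periods with levels $S+\ell_i,\ 0,\ 0$ and demands $S+Sz_i,\ \eta,\ 2S$. The third has ordering cost $w_i/\eta$. The budget is $\sum_i|z_i|\le1$. A final period has level $\lambda$, demand 0 and holding cost 1.

Each triple starts and ends with nonpositive inventory, and its third order is $(\eta-(\ell_i-Sz_i)^+)^+$. So triple $i$ costs at most $w_i$. It costs exactly $w_i$ if $Sz_i\ge\ell_i$, and nothing if $Sz_i\le\ell_i-\eta$. The final period costs $\lambda$.

Let $s=\lfloor S-\lambda\rfloor$, which lies in $[s_-,s_+]$. If $s$ is a subset sum, the adversary sets $z_i=\ell_i/S$ for $i=0$ and for the indices in that subset. This respects the budget and gives $F(\lambda)\ge S+2+s+\lambda>2S+1$.

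Now suppose $s$ is a hole and $\lambda=S-s-\frac12$. If triple 0 costs nothing, the total is at most $S+\lambda\le2S$. Otherwise let $I$ be the set of the other triples with positive cost. The budget gives

$$\sum_{i\in I}a_i\le S-\lambda+(n+1)\eta<s+1 .$$

Since $s$ is a hole, this sum is at most $s-1$. The total is then at most $S+2+(s-1)+\lambda=2S+\frac12$.

Hence $\min F\le2S+1$ exactly when there is a hole. Taking $s_-=s_+=s$ shows that evaluating $F(S-s-\frac12)$ decides Subset Sum. ■
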